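\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gbar}{\bar G}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\wn}[1]{\|#1\|_{\vartheta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Real}{Re}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{Nonlinear Two-Time-Scale Stochastic Approximation without Stability:\\ Near-Minimax $\Ocal(1/k)$ Finite-Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

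\begin{document}
\maketitle

\begin{abstract}
The root of two coupled Lipschitz operators can be estimated from $k$ noisy samples with mean-squared error $\Ocal(1/k)$ when the fast and the reduced slow operators are strongly monotone. We obtain this rate when each operator is only one-point strongly monotone after multiplication by an \emph{unknown} matrix. Both limiting dynamics may then be unstable. Our method fits affine models to the samples by least squares and queries their roots. Up to logarithms and an exponentially decaying term, its error is at most $DL^2\sigma^2/(\mu_F^2\mu_G^2k)$. Here $L$ is the Lipschitz constant, $\sigma^2$ the noise level, $\mu_F,\mu_G$ the monotonicity constants, and $D$ a bound on the squared Frobenius distance of the unknown matrices from the identity. One can take $D=1$ in the monotone case and $D=4d$ for every problem in dimension $d$. We also prove a lower bound for all algorithms that matches this expression up to logarithms once $L/\mu_F$ exceeds a multiple of $\ln(2D)$.
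\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F,G:\R^d\times\R^d\to\R^d$ be two nonlinear operators. Our aim is to solve the coupled system
\begin{equation}\label{prob}
F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0,
\end{equation}
using only an oracle that answers a query $(x,y)$ with the noisy values $F(x,y)+\xi$ and $G(x,y)+\psi$. The standard method is two-time-scale stochastic approximation (SA) \cite{Borkar},
\begin{equation}\label{alg:classic}
x_{k+1}=x_k-\alpha_k\big(F(x_k,y_k)+\xi_k\big),\qquad
y_{k+1}=y_k-\beta_k\big(G(x_k,y_k)+\psi_k\big),
\end{equation}
with $0\le\beta_k\ll\alpha_k$. The fast iterate follows the root $H(y)$ of $F(\cdot,y)$, and the slow iterate looks for a root of the reduced operator $\Gbar(y)=G(H(y),y)$.

Doan \cite{Doan24} showed that averaging the samples before inserting them into \eqref{alg:classic} gives mean-squared error $\Ocal(1/k)$. He assumes that $F,G,H$ are Lipschitz, that $F(\cdot,y)$ is strongly monotone, and that $\Gbar$ is one-point strongly monotone. Chandak \cite{Chandak} later obtained this rate for \eqref{alg:classic} itself under contraction assumptions. Such hypotheses make the flows $\dot x=-F(x,y)$ and $\dot y=-\Gbar(y)$ stable, and the recursions depend on this. For example, take $F=x$, $G=-y$ and no noise. Then $|y_k|$ never decreases under \eqref{alg:classic}, or under the method of \cite{Doan24} started from zero averages.

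Stability, however, depends on how the equations are written. Replacing $F$ and $G$ by $M_1F$ and $M_2G$, with invertible matrices $M_1,M_2$, preserves $H$ and the solution but can make both flows unstable. We ask whether the $\Ocal(1/k)$ rate survives when these matrices are unknown, and at what cost.\vspace{0.15cm}

\noindent\textbf{Main Contributions.} \textit{We prove an $\Ocal(1/k)$ mean-squared error bound when the two operators are one-point strongly monotone only up to unknown matrices (Theorem~\ref{thm:rate}). Neither stability nor differentiability is required. The cost is one factor $D\le4d$, which equals $1$ in the setting of \cite{Doan24}. In that setting the bound also improves the dependence on $\mu_G$ in \cite{Doan24} from $\mu_G^{-6}$ to $\mu_G^{-2}$, up to logarithms. We then show that the constant, including the factor $D$, is optimal up to logarithms when $L/\mu_F\gtrsim\ln(2D)$ (Theorem~\ref{thm:lower}).}

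\subsection{Prior Works}
\noindent\textbf{Stochastic Approximation.} Ruppert \cite{Ruppert} avoided the sign condition of the multivariate Robbins--Monro procedure by descending on the squared residual. His analysis is asymptotic and concerns one smooth operator. Querying the root of a least-squares fit is also an old idea, studied for linear models by Lai and Robbins \cite{LaiRobbins}. Our analysis of it uses the standard log-determinant bound for online ridge regression \cite{LaiWei,AzouryWarmuth}. It also follows the principle of Gordon, Greenwald and Marks \cite{GGM}: one can compete with all affine maps by learning such a map online and playing its fixed point. Zhang et al.\ \cite{EVI} apply this principle to a relaxation of nonmonotone variational inequalities.

Several other tools are borrowed. We reduce the bias of the fast solution by randomized multilevel estimation \cite{Giles,RheeGlynn}, which was applied to strongly convex subproblems in \cite{Asi}. We raise success probabilities by the majority rule of \cite{NY}. The lower bound combines the link between Krylov methods and polynomial approximation \cite{DTT}, randomly rotated chains \cite{CDHS}, and an oracle that is rarely informative \cite{Arjevani}.\vspace{0.15cm}

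\noindent\textbf{Two-Time-Scale Stochastic Approximation.} For nonlinear strongly monotone problems, an $\Ocal(k^{-2/3})$ bound was given in \cite{Doan20}. The rate $\Ocal(1/k)$ was obtained with additional smoothness in \cite{ShenChen,HanLiZhang} and without it in \cite{Doan24,Chandak}. The papers \cite{Huang,ZengDoan} reach this rate, up to logarithms, for more than two sequences. Recent work treats arbitrary-norm contractions \cite{CHB}, the effect of regularity under separated step sizes \cite{SA1}, nonexpansive slow maps \cite{SA2}, and projections with Markov noise \cite{SBM}. All of these results concern stable dynamics. Our assumptions include those of \cite{Doan24,Chandak}. They are not comparable with arbitrary-norm contraction, and we do not consider constraints or Markov noise.

\subsection{Motivating Applications}
The following problems satisfy Assumption~\ref{assump:sm} below but are in general unstable.

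\subsubsection{Linear Systems.} Let $F=A_{11}x+A_{12}y-b_1$ and $G=A_{21}x+A_{22}y-b_2$. It is enough that $A_{11}$ and $A_{22}-A_{21}A_{11}^{-1}A_{12}$ be invertible. Indeed, the orthogonal polar factor $P$ of a matrix $A$ satisfies $\langle Pu,Au\rangle\ge\sigma_{\min}(A)\|u\|^2$. Unstable linear equations arise, for instance, in off-policy temporal difference learning \cite{Baird}.

\subsubsection{Nonsmooth Equations.} The same polar factor works for $u\mapsto Au+\phi(u)$ whenever the Lipschitz constant of $\phi$ is below $\sigma_{\min}(A)$. An example is $F=A_1(x-|y|)$ and $G=A_2y+A_3x-b$, with $A_1$ invertible and $\|A_3\|<\sigma_{\min}(A_2)$. Here $H(y)=|y|$ coordinatewise, and $\Gbar(y)=0$ is an absolute value equation.

\subsubsection{Saddle Points with Unknown Unstable Directions.} Let $F=\nabla_xf$ and $G=\nabla_yf$, with $f$ strongly convex in $x$. Suppose that $y\mapsto\min_xf(x,y)$ is strongly concave along an unknown subspace of dimension $i\ge1$ and strongly convex along its orthogonal complement. Reversing the sign on that subspace makes $\Gbar$ strongly monotone. Hence $D=4i$, and our bound scales with the index of the saddle point and does not depend on $d$.

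\section{Least-Squares Two-Time-Scale Stochastic Approximation}\label{sec:alg}
Without monotonicity, the value of an operator does not tell us in which direction to move. The averaging step in \cite{Doan24} fits a constant to the samples. We fit an affine model instead, whose slope supplies the direction. The model need not approximate the operator well.

The coupling creates a second difficulty. Learning a slope costs a factor $D$, so nesting two such solvers would cost $D^2$. We avoid this by sharing the fast slope across different values of $y$. The constants $L,\vartheta,L_G,\mu_F,\mu_G,\kappa_F,\kappa,D$ and the norm $\wn{\cdot}$ used below are defined in Section~\ref{sec:assumptions}. The integers $J,T,n,S,K,h$ are given in \eqref{parameters}.

\paragraph{Learner.} A learner with parameters $0<\mu\le\Lambda$ is offered tasks $t=1,\dots,T'$ in order, some of which may be skipped. Task $t$ consists of an operator $\Phi_t:\R^d\to\R^d$, a center $c_t$ and a radius $R_t>0$. The learner stores $M=[B,b_1,\dots,b_{T'}]\in\R^{d\times(d+T')}$, where $Bu+b_t$ is its model of $\Phi_t(c_t+R_tu)/R_t$, and a square matrix $\Sigma$ of size $d+T'$. Set
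\[
\lambda=240\Lambda^2/\mu^2,\qquad\delta=\mu^2/(4\Lambda),
\]
and start from $M_0=[\mu I,0]$ and $\Sigma_0=\lambda I$.

In a step of task $t$, the learner takes $u=-B^{-1}b_t$ if $B$ is invertible. Otherwise it takes, by a fixed measurable rule, a vector $u\in\ker B$ of norm $1+\|b_t\|/\delta$. In both cases
\begin{equation}\label{query}
\|Bu+b_t\|\le\delta(\|u\|-1)_+.
\end{equation}
With $s=1/\max\{1,\|u\|\}$, the \emph{query point} is $p=c_t+R_tu$ and the \emph{clipped point} is $\bar p=c_t+R_tsu$. The learner receives an estimate $\widehat\Phi$ of $\Phi_t(p)$ and performs the recursive least-squares update
\begin{equation}\label{rls}
w=\frac{s\widehat\Phi}{R_t},\qquad \omega=s\begin{pmatrix}u\\ \ebf_t\end{pmatrix},\qquad
\Sigma\leftarrow\Sigma+\omega\omega^T,\qquad M\leftarrow M+(w-M\omega)\omega^T\Sigma^{-1},
\end{equation}
where $\ebf_t$ is the $t$-th coordinate vector.

\paragraph{Trial.} The inputs are a point $z^\circ=(x^\circ,y^\circ)$, a radius $r>0$ and an integer $m\ge1$. A \emph{batch} is the average of $3m$ oracle calls at one point. We create a slow learner with parameters $(\mu_G,L_G)$ and fast learners $j=0,\dots,J$ with parameters $(\mu_F,L)$. The slow learner runs the single task $(\Gbar,y^\circ,r)$ for $T$ steps. To answer its $t$-th query $y_t$, set $r_t=\max\{r,\|y_t-y^\circ\|\}$ and do the following, starting at level $j=0$.
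\begin{enumerate}
\item Fast learner $j$ runs its task $t$, namely $(F(\cdot,y_t),x^\circ,3\vartheta r_t)$, for $2^jn$ steps. Each query $x$ is answered by a batch of $F$ at $(x,y_t)$.
\item For each clipped point $\bar x$ of this task, take a new batch of $G$ at $(\bar x,y_t)$. Let $g_{t,j}$ be the mean of these batches.
\item If $j<J$, toss a new fair coin, and on heads go to level $j+1$. In all other cases stop and set $j_t=j$.
\end{enumerate}
The slow learner receives
\begin{equation}\label{mlmc}
\hat g_t=g_{t,0}+\sum_{j=1}^{j_t}2^j(g_{t,j}-g_{t,j-1}).
\end{equation}
Let $y^+$ be the mean of its $T$ clipped points. A new fast learner then runs the task $(F(\cdot,y^+),x^\circ,3\vartheta r)$ for $Dn$ steps, and $x^+$ is the mean of its clipped points. The trial returns $(x^+,y^+)$. If it would need more than $40JTn$ batches, it stops and returns $z^\circ$.

\paragraph{Stage.} A stage runs $K$ trials with the same inputs $(z^\circ,r,m)$. It returns the first output that is within $2r$ of $z^\circ$ and within $r/3$ of more than $K/2$ outputs, itself included. If there is none, it returns $z^\circ$. Distances are measured in $\wn{\cdot}$.

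\paragraph{Epoch.} Given $(z,m)$, an epoch averages $2^{14}\lceil\kappa^2\rceil$ batches at $z$ to get an estimate $\widehat W$ of $(F(z),G(z))$, and sets $\varrho_0=8\kappa_F\|\widehat W\|/\mu_G$. If $\varrho_0=0$, it returns $z$. Otherwise it runs $S$ stages with radii $\varrho_i=2^{-i}\varrho_0$, $i=0,\dots,S-1$, and returns the last output. The first stage starts from $z$ and each later one from the preceding output. An epoch needs at most $hm$ oracle calls, and we charge it exactly $hm$.

\paragraph{Complete method.} Starting from $z_0$, we run epochs one after another in rounds $i=0,1,\dots$. Round $i$ consists of $2^i$ epochs with $m=1$, followed by $i$ epochs with $m=2,4,\dots,2^i$. After $k$ oracle calls, the estimate $z_k=(x_k,y_k)$ is the output of the last completed round, or $z_0$ if there is none.

\begin{remark}
The method does not use the unknown matrices, $\sigma$, the initial error or a time horizon. It needs more computation per sample than \eqref{alg:classic}, since it stores matrices and solves linear systems. Its query points may lie far from the solution, so we rely on the assumptions holding globally.
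\end{remark}

\subsection{Notation and Main Assumptions}\label{sec:assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\Fro$ for the Frobenius norm. The letter $C$ denotes absolute constants, and $z^\star=(x^\star,y^\star)$ is a solution of \eqref{prob}.

\begin{assump}\label{assump:smooth}
There is an $L_H$-Lipschitz map $H$ with $F(H(y),y)=0$ for all $y$. Moreover,
\[
\|F(x,y)-F(x',y')\|\le L(\|x-x'\|+\|y-y'\|)\qquad\text{for all }x,x',y,y',
\]
and the same holds for $G$.
\end{assump}

\begin{assump}\label{assump:sm}
There are $\mu_F,\mu_G>0$ and unknown matrices $P,Q$ with $\|P\|,\|Q\|\le1$ such that, for all $x,y$,
\begin{align}
\langle P(x-H(y)),F(x,y)\rangle&\ge\mu_F\|x-H(y)\|^2,\label{sm:F}\\
\langle Q(y-y^\star),\Gbar(y)\rangle&\ge\mu_G\|y-y^\star\|^2.\label{sm:G}
\end{align}
We are given an integer $D\ge1$ with $\|P-I\|_\Fro^2\le D$ and $\|Q-I\|_\Fro^2\le D$.
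\end{assump}
The last requirement is no restriction, because $D=4d$ is always valid. The hypothesis of \cite{Doan24} implies Assumption~\ref{assump:sm} with $P=Q=I$ and $D=1$.

\begin{assump}\label{assump:noise}
Conditionally on the history before a call at $(x,y)$, including the random choices already made by the algorithm, the noise $(\xi,\psi)$ has mean zero and
\[
\E\big[\|\xi\|^2+\|\psi\|^2\mid\text{history}\big]\le\sigma^2+L^2\big(\|x-x^\star\|^2+\|y-y^\star\|^2\big).
\]
\end{assump}
This includes the additive noise of \cite{Doan24} and, after enlarging $L$ and $\sigma$, the multiplicative noise of \cite{Chandak}. We put
\[
\vartheta=1+L_H,\quad L_G=L\vartheta,\quad\kappa_F=\frac L{\mu_F},\quad\kappa_G=\frac{L_G}{\mu_G},\quad\kappa=\kappa_F\kappa_G,\quad
\wn{(x,y)}^2=\frac{\|x\|^2}{\vartheta^2}+\|y\|^2.
\]
The assumptions imply that $x^\star=H(y^\star)$, that $\Gbar$ is $L_G$-Lipschitz, and that $\kappa_F,\kappa_G\ge1$.

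\begin{remark}
The two equations cannot be treated as one. Let $d=1$, $F=x-|y|$ and $G=-\operatorname{sign}(y)\min\{|x|,|y|\}$. Then $\Gbar(y)=-y$, so Assumption~\ref{assump:sm} holds with $P=1$ and $Q=-1$. The stacked operator $W=(F,G)$ satisfies $W(0,y)=W(0,-y)$. Thus $W$ is not injective near its root, and no matrix $M$ gives $\langle Mz,W(z)\rangle>0$ for all $z\neq0$.
\end{remark}

\begin{remark}
Weakening \eqref{sm:G} to $\|\Gbar(y)\|\ge\mu_G\|y-y^\star\|$ makes the problem exponentially hard in $d$. Take $F=x$ and $G=\min\{8\|y-y^\star\|,\max\{1,\|y\|\}\}\,\ebf_1$, with $y^\star$ uniform in the unit ball. Then $\|G\|\ge\|y-y^\star\|/2$, but $G=\max\{1,\|y\|\}\ebf_1$ unless $\|y-y^\star\|<1/7$. So $k$ noiseless calls locate $y^\star$ within $1/7$ with probability at most $(k+1)7^{-d}$.
\end{remark}

\section{Main Results}\label{sec:results}
We measure the error by
\begin{equation}\label{Lyapunov}
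V(z)=\wn{z-z^\star}^2,\qquad V_k=V(z_k).
\end{equation}
This also controls the residuals used in \cite{Doan24}, since $\|x-H(y)\|^2+\|y-y^\star\|^2\le2\vartheta^2V(z)$. The parameters of the method are
\begin{equation}\label{parameters}
\begin{aligned}
J&=\lceil\log_2(2\kappa_G^2)\rceil,& T&=C_0D2^J,& n&=C_0J^2\lceil\kappa_F^2\rceil,\\
S&=\lceil\log_2\kappa\rceil+9,& K&=24S,& h&=3\big(2^{14}\lceil\kappa^2\rceil+40SKJTn\big),
\end{aligned}
\end{equation}
where $C_0\ge3$ is an absolute integer constant fixed in the proof of Lemma~\ref{lem:trial}. In particular,
\begin{equation}\label{h}
h\le CD\kappa^2\ln^5(2\kappa).
\end{equation}

\subsection{Preliminaries}
The lemmas in this subsection are proved in the appendix. The first one justifies the initial radius of an epoch.

\begin{lem}\label{lem:residual}
With $W=(F,G)$, every $z$ satisfies
\[
\wn{z-z^\star}\le\frac{4\kappa_F}{\mu_G}\|W(z)\|\le8\kappa\wn{z-z^\star}.
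\]
\end{lem}

The next lemma is the central estimate. In it, $D$ is added to the number of tasks and does not multiply it.

\begin{lem}\label{lem:learner}
Consider a learner with parameters $(\mu,\Lambda)$ whose tasks last $n'$ steps each. Suppose that the decision to run task $t$ and the triple $(\Phi_t,c_t,R_t)$ are determined by the history before its first step. Suppose also that each task that is run has a root $p_t^\star$ with $\|p_t^\star-c_t\|\le R_t$ and
\[
\|\Phi_t(p)\|\le\Lambda\|p-p_t^\star\|,\qquad\langle P(p-p_t^\star),\Phi_t(p)\rangle\ge\mu\|p-p_t^\star\|^2\qquad\text{for all }p,
\]
where $P$ is a fixed matrix with $\|P\|\le1$ and $\|P-I\|_\Fro^2\le D$.

For a step $i$ of task $t$, let $\zeta_i=s_i(\widehat\Phi_i-\Phi_t(p_i))/R_t$, assumed square integrable. Let $\E_i$ denote expectation given the history when $p_i$ is chosen, and put $\beta_i=\|\E_i\zeta_i\|$ and $v_i=\E_i\|\zeta_i\|^2$. If $N$ is the number of tasks run, then, summing over all steps performed,
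\begin{equation}\label{lem:learner:ineq}
\E\sum_i\frac{\|\bar p_i-p_t^\star\|^2}{R_t^2}\le
\frac{2^{13}\Lambda^2}{\mu^2}\Big[D+\E[N]\ln\Big(3+\frac{n'\mu^2}{\Lambda^2}\Big)\Big]
+\E\sum_i\Big[\frac{200\beta_i^2}{\mu^2}+\frac{(v_i-\Lambda^2)_+}{\Lambda^2}\Big].
\end{equation}
\end{lem}

In the next two lemmas, probabilities and expectations are conditional on the history at the start of the procedure concerned.

\begin{lem}\label{lem:trial}
Suppose that $\wn{z^\circ-z^\star}\le r$ and $\sigma^2\le mL_G^2r^2$. Then a trial returns a point within $r/6$ of $z^\star$ with probability at least $3/4$. A stage returns a point within $r/2$ of $z^\star$ with probability at least $1-e^{-K/8}$.
\end{lem}

\begin{lem}\label{lem:epoch}
For every $z$ and $m\ge1$, the output $z'$ of an epoch satisfies
\begin{equation}\label{lem:epoch:ineq}
\E[V(z')]\le\frac14V(z)+\frac{26\sigma^2}{L_G^2m}.
\end{equation}
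\end{lem}

The last two lemmas serve the lower bound. An algorithm may query far away, where bounded noise is negligible, so a hard operator must be uninformative there. We make it equal to the identity far from the root. This requires a hard linear system that is monotone with respect to the same matrix as the identity. For an integer $q\ge1$ put
\[
l=\lceil\log_2(9q)\rceil,\qquad\nu=\frac1{4l},\qquad\Ecal_i=\operatorname{span}\{\ebf_1,\dots,\ebf_i\},\qquad\Ecal_0=\{0\}.
\]

\begin{lem}\label{lem:matrix}
There are an integer $d_0\in(q,10q]$, matrices $A,P_0\in\R^{d_0\times d_0}$ and a unit vector $u^\star\in\R^{d_0}$ such that:
\begin{enumerate}
\item[(a)] $\|A\|\le1$, $P_0$ is orthogonal, and $\min\{\langle P_0u,u\rangle,\langle P_0u,Au\rangle\}\ge\nu\|u\|^2$ for all $u$;
\item[(b)] $Au^\star\in\Ecal_1$, $A\Ecal_{i-1}\subset\Ecal_i$ for $1\le i\le q$, and $\dist(u^\star,\Ecal_q)\ge1/2$.
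\end{enumerate}
\end{lem}

\begin{lem}\label{lem:hard}
Let $d\ge2^{16}d_0\nu^{-4}\ln(8d_0^2)$. There is a random triple $(\Phi,p^\star,P)$ with the following properties. The map $\Phi:\R^d\to\R^d$ is $11$-Lipschitz, $p^\star$ is a unit vector with $\Phi(p^\star)=0$, $P$ is orthogonal with $\|P-I\|_\Fro^2\le20q$, and
\begin{equation}\label{lem:hard:ineq}
\|\Phi(p)-p\|\le\frac{18}\nu,\qquad\langle P(p-p^\star),\Phi(p)\rangle\ge\frac\nu2\|p-p^\star\|^2\qquad\text{for all }p.
\end{equation}
Every randomized algorithm that evaluates $\Phi$ at most $q$ times returns, with probability at least $3/4$, a point at distance at least $1/4$ from $p^\star$.
\end{lem}

\subsection{Finite-Time Convergence Rates}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{assump:smooth}--\ref{assump:noise} hold, and run the method of Section~\ref{sec:alg} with the parameters \eqref{parameters} from any $z_0$. For every number $k\ge1$ of oracle calls,
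\begin{equation}\label{thm:rate:ineq}
\E[V_k]\le2^{1-k/(6h)}\,V_0+C\ln^5(2\kappa)\,\frac{D\,L^2\sigma^2}{\mu_F^2\,\mu_G^2\,k},
\end{equation}
where $h\le CD\kappa^2\ln^5(2\kappa)$ and $C$ is an absolute constant.
\end{thm}

\begin{proof}
Let $c=26\sigma^2/L_G^2$. We claim that if the $j$-th epoch overall has parameter $m$, then its output satisfies
\begin{equation}\label{thm:rate:eq1}
\E[V]\le4^{-j}V_0+\frac{2c}m.
\end{equation}
For $j=1$ this follows from Lemma~\ref{lem:epoch}. For $j>1$, the preceding epoch has parameter at least $m/2$. Lemma~\ref{lem:epoch} and induction then give
\[
\E[V]\le\frac14\Big(4^{-(j-1)}V_0+\frac{4c}m\Big)+\frac cm=4^{-j}V_0+\frac{2c}m.
\]

If no round is complete after $k$ calls, then $k<h$ and $V_k=V_0$, so \eqref{thm:rate:ineq} holds. Otherwise let $i$ be the last completed round, which is a deterministic function of $k$. Round $i'$ costs at most $3h2^{i'}$ calls and round $i+1$ is incomplete. Hence $k<12h2^i$. The last epoch of round $i$ has $m=2^i$ and index $j\ge2^i$, so \eqref{thm:rate:eq1} yields
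\[
\E[V_k]\le4^{-2^i}V_0+\frac{2c}{2^i}\le2^{-k/(6h)}V_0+\frac{624\,h\sigma^2}{L_G^2k}.
\]
The result follows from \eqref{h} and $\kappa^2/L_G^2=L^2/(\mu_F^2\mu_G^2)$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite{Doan24} we have $D=1$, so \eqref{thm:rate:ineq} does not depend on $d$. The coefficient of $\sigma^2/k$ in \cite{Doan24} is at least of order $L^{12}(1+L)^{12}/(\mu_F^2\mu_G^6)$, and the initial error there decays like $k^{-2}$. With $D=4d$, Theorem~\ref{thm:rate} covers all matrices $P,Q$ at a cost linear in the dimension.
\end{remark}

\begin{remark}\label{remark:varying}
The matrix $P$ in \eqref{sm:F} may also depend arbitrarily on $y$. In that case, use a new fast learner for every pair $(t,j)$, run it for $D2^jn$ steps, and multiply the batch limit of a trial by $D$. Theorem~\ref{thm:rate} then holds with $D^2$ in place of $D$. The only step that changes is checked at the end of the proof of Lemma~\ref{lem:trial}.
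\end{remark}

\subsection{A Matching Lower Bound}
The matrices $P,Q$ are fixed, so one might hope to pay for them only during an initial phase. The next theorem shows that, in the worst case, the cost persists at every sample size.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $q\ge1$ be an integer, and suppose that
\[
d\ge Cq\ln^5(2q),\qquad D\ge20q,\qquad L/\mu_F\ge C\ln(2q),\qquad\mu_G\le L,\qquad\sigma>0.
\]
For every $k\ge q$ and every randomized algorithm that returns $y_k$ after $k$ oracle calls, there is a problem satisfying Assumptions~\ref{assump:smooth}--\ref{assump:noise} with these constants and $L_H=0$ for which
\begin{equation}\label{thm:lower:ineq}
\E\|y_k-y^\star\|^2\ge\frac1{C\ln^4(2q)}\,\frac{q\,L^2\sigma^2}{\mu_F^2\,\mu_G^2\,k}.
\end{equation}
This problem has noise variance at most $\sigma^2$, and it satisfies $\|x^\star\|\le\sigma/\mu_F$ and $\|y^\star\|\le L\sigma/(\mu_F\mu_G)$.
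\end{thm}

\begin{proof}
For $C$ large, Lemma~\ref{lem:hard} applies. Put $\alpha=q/(4k)$ and $\varepsilon=\nu^2\sigma\sqrt\alpha/(36\mu_F)$, and define
\[
F(x,y)=\frac{2\mu_F\varepsilon}\nu\,\Phi(x/\varepsilon),\qquad G(x,y)=\mu_Gy-Lx.
\]
Then $H\equiv x^\star=\varepsilon p^\star$, $y^\star=L\varepsilon p^\star/\mu_G$ and $\Gbar(y)=\mu_G(y-y^\star)$. The Lipschitz constant of $F$ is at most $22\mu_F/\nu\le L$. By \eqref{lem:hard:ineq}, Assumption~\ref{assump:sm} holds with the matrix $P$ of Lemma~\ref{lem:hard} and $Q=I$.

Let $X_1,X_2,\dots$ be independent Bernoulli variables with mean $\alpha$. At call $i$ the oracle returns $G$ exactly, and for $F$ it returns
\[
\frac{2\mu_F\varepsilon}\nu\Big[\frac x\varepsilon+\frac{X_i}\alpha\Big(\Phi(x/\varepsilon)-\frac x\varepsilon\Big)\Big].
\]
This is unbiased. By \eqref{lem:hard:ineq}, its variance is at most $(36\mu_F\varepsilon/\nu^2)^2/\alpha=\sigma^2$.

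Simulating the oracle requires an evaluation of $\Phi$ only when $X_i=1$. Consider the procedure that simulates the given algorithm and returns $\mu_Gy_k/(L\varepsilon)$, except that it returns $0$ if more than $q$ evaluations would be needed. By Markov's inequality, the exception has probability at most $k\alpha/q=1/4$. Lemma~\ref{lem:hard} therefore gives $\|y_k-y^\star\|\ge L\varepsilon/(4\mu_G)$ with probability at least $1/2$. Hence
\[
\E\|y_k-y^\star\|^2\ge\frac{L^2\varepsilon^2}{32\mu_G^2}=\frac{\nu^4}{128\cdot36^2}\,\frac{qL^2\sigma^2}{\mu_F^2\mu_G^2k}.
\]
This holds on average over $\Phi$, and so for some realization of $\Phi$.
\end{proof}

\begin{remark}
For large $D\le4d$ we can take $q$ of order $D/\ln^5(2D)$. For bounded $D$, the problem $F=\mu_F(x-x^\star)$, $G=\mu_Gy-Lx$ with Gaussian noise amounts to estimating a mean, and gives the classical lower bound of order $L^2\sigma^2/(\mu_F^2\mu_G^2k)$. Thus, if $\mu_G\le L$ and $\kappa_F\ge C\ln(2D)$, the $1/k$ term in \eqref{thm:rate:ineq} is minimax optimal up to powers of $\ln(2D)$ and $\ln(2\kappa)$.
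\end{remark}

\section{Concluding Remarks}
The $\Ocal(1/k)$ rate for two coupled Lipschitz equations does not require stable dynamics. One-point strong monotonicity up to unknown matrices is sufficient, and its worst-case cost is the factor $D$, up to logarithms.

We have not optimized the absolute constants or tested the method numerically. The lower bound uses noise whose law depends on the query, and it needs $\kappa_F\gtrsim\ln(2D)$. We leave open whether the factor $D$ is necessary for additive Gaussian noise or for bounded condition numbers, and whether $D^2$ is necessary in Remark~\ref{remark:varying}.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:residual}}
Write $\hat x=x-H(y)$ and $\hat y=y-y^\star$. By Assumption~\ref{assump:sm} and the Cauchy--Schwarz inequality,
\[
\mu_F\|\hat x\|\le\|F(z)\|,\qquad
\mu_G\|\hat y\|\le\|\Gbar(y)\|\le\|G(z)\|+L\|\hat x\|\le\|G(z)\|+\kappa_F\|F(z)\|.
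\]
Since $\|x-x^\star\|\le\|\hat x\|+L_H\|\hat y\|$ and $\mu_G\le L\vartheta$, we get
\[
\wn{z-z^\star}\le\frac{\|\hat x\|}\vartheta+2\|\hat y\|\le\frac{3\kappa_F\|F(z)\|+2\|G(z)\|}{\mu_G}\le\frac{4\kappa_F}{\mu_G}\|W(z)\|.
\]
Conversely, $\|F(z)\|$ and $\|G(z)\|$ are each at most $L(\|x-x^\star\|+\|\hat y\|)\le\sqrt2L_G\wn{z-z^\star}$. Thus $\|W(z)\|\le2L_G\wn{z-z^\star}$, which is the second inequality.\qed

\subsection{Proof of Lemma \ref{lem:learner}}
Number the performed steps consecutively, and let $t$ denote the task of step $i$. Put $u_t^\star=(p_t^\star-c_t)/R_t$, with $u_t^\star=0$ for skipped tasks, so that $\|u_t^\star\|\le1$. The matrix
\[
M^\star=\mu[P,-Pu_1^\star,\dots,-Pu_{T'}^\star]
\]
satisfies $\|M^\star-M_0\|_\Fro^2\le\mu^2(D+N)$. Define
\[
e_i=s_i\|u_i-u_t^\star\|,\quad\bar w_i=\frac{s_i\Phi_t(p_i)}{R_t},\quad\hat w_i=M_{i-1}\omega_i,\quad w_i^\star=M^\star\omega_i=\mu s_iP(u_i-u_t^\star).
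\]
These four quantities are determined when $p_i$ is chosen, and $w_i=\bar w_i+\zeta_i$. We have $e_i\le2$, $\|\omega_i\|^2\le2$ and $1-s_i=s_i(\|u_i\|-1)_+\le e_i$. Consequently,
\begin{equation}\label{L2:clip}
\|\bar p_i-p_t^\star\|/R_t=\|s_iu_i-u_t^\star\|\le e_i+(1-s_i)\le2e_i.
\end{equation}
By \eqref{query} and the hypotheses on $\Phi_t$,
\begin{equation}\label{L2:sizes}
\|\hat w_i\|\le\delta e_i,\qquad\|w_i^\star\|\le\mu e_i,\qquad\|\bar w_i\|\le\Lambda e_i,\qquad\langle\bar w_i,w_i^\star\rangle\ge\mu^2e_i^2.
\end{equation}
We now bound the mean of $Z=\sum_ie_i^2$.

\emph{Step 1: the regression inequality.} The update \eqref{rls} gives $M_i\Sigma_i=M_{i-1}\Sigma_{i-1}+w_i\omega_i^T$. Hence $M_i$ minimizes
\[
f_i(M)=\lambda\|M-M_0\|_\Fro^2+\sum_{j\le i}\|w_j-M\omega_j\|^2,
\]
and $f_i(M)=f_i(M_i)+\tr[(M-M_i)\Sigma_i(M-M_i)^T]$. Let $\gamma_i=\omega_i^T\Sigma_i^{-1}\omega_i\le2/\lambda$. Taking $M=M_{i-1}$ shows that
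\[
f_i(M_i)=f_{i-1}(M_{i-1})+(1-\gamma_i)\|w_i-\hat w_i\|^2.
\]
Sum over $i$, and bound the final minimum by the value at $M^\star$. On every sample path,
\begin{equation}\label{L2:regret}
\sum_i\big(\|w_i-\hat w_i\|^2-\|w_i-w_i^\star\|^2\big)\le\lambda\mu^2(D+N)+\sum_i\gamma_i\|w_i-\hat w_i\|^2.
\end{equation}

\emph{Step 2: conditional expectations.} The $i$-th term on the left equals $2\langle w_i,w_i^\star-\hat w_i\rangle+\|\hat w_i\|^2-\|w_i^\star\|^2$. By \eqref{L2:sizes}, $\Lambda\delta=\mu^2/4$ and $\delta\le\mu/4$, its conditional mean is at least
\begin{equation}\label{L2:left}
2\mu^2e_i^2-\frac{\mu^2e_i^2}2-\frac52\mu e_i\beta_i-\mu^2e_i^2\ge\frac{\mu^2e_i^2}4-\frac{25}4\beta_i^2.
\end{equation}
On the right, $\gamma_i$ is determined before the response and $\|\bar w_i-\hat w_i\|\le5\Lambda/2$. Therefore
\begin{equation}\label{L2:right}
\E_i\big[\gamma_i\|w_i-\hat w_i\|^2\big]\le\gamma_i\Big(\frac{25}2\Lambda^2+2v_i\Big)\le15\Lambda^2\gamma_i+\frac4\lambda(v_i-\Lambda^2)_+.
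\end{equation}

\emph{Step 3: the determinant.} Since $\gamma_i=1-\det\Sigma_{i-1}/\det\Sigma_i\le\ln(\det\Sigma_i/\det\Sigma_{i-1})$,
\[
\sum_i\gamma_i\le\ln\det\Big(I+\frac1\lambda\sum_i\omega_i\omega_i^T\Big).
\]
Split $\omega_i=\omega_i'+\omega_i''$, where $\omega_i'=s_i(u_i-u_t^\star,0)$ and $\omega_i''=s_i(u_t^\star,\ebf_t)$. Then $\omega_i\omega_i^T\preceq2\omega_i'\omega_i'^T+2\omega_i''\omega_i''^T$ and $\|\omega_i'\|=e_i$. Within one task, the matrices $2\omega_i''\omega_i''^T$ add up to a rank-one matrix of trace at most $4n'$. On positive semidefinite matrices, $X\mapsto\ln\det(I+X)$ is increasing, subadditive and at most $\tr X$. Hence
\begin{equation}\label{L2:det}
\sum_i\gamma_i\le\frac{2Z}\lambda+N\ln\Big(1+\frac{4n'}\lambda\Big).
\end{equation}

\emph{Step 4: conclusion.} There are at most $T'n'$ steps, and whether a step occurs is decided before its response. We may therefore take expectations in \eqref{L2:regret} and apply \eqref{L2:left}--\eqref{L2:det}. Since $30\Lambda^2/\lambda=\mu^2/8$, the term in $Z$ on the right is absorbed by the left side:
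\[
\frac{\mu^2}8\E[Z]\le240\Lambda^2(D+\E[N])+15\Lambda^2\E[N]\ln\Big(1+\frac{4n'}\lambda\Big)+\E\sum_i\Big[\frac{25}4\beta_i^2+\frac4\lambda(v_i-\Lambda^2)_+\Big].
\]
Multiply by $32/\mu^2$ and use \eqref{L2:clip}. As $32\cdot255\le2^{13}$ and $\ln3\ge1$, this gives \eqref{lem:learner:ineq}.\qed

\subsection{Proof of Lemma \ref{lem:trial}}
We first analyze a trial without its batch limit. Beyond the limit, we may let it continue with noiseless answers.

\emph{Step 1: the fast learners.} Let $R_t=3\vartheta r_t$. We have $\|y_t-y^\star\|\le2r_t\le2R_t/3$ and
\[
\|x^\circ-H(y_t)\|\le\vartheta r+2L_Hr_t\le R_t.
\]
So the fast tasks satisfy the hypotheses of Lemma~\ref{lem:learner}. For a query point $x$ with weight $s$ and clipped point $\bar x$, both $s\|x-x^\star\|$ and $\|\bar x-x^\star\|$ are at most $R_t+\vartheta r\le4R_t/3$. Also $\sigma^2/m\le L^2R_t^2/9$. By Assumption~\ref{assump:noise}, the noise of an $F$-batch multiplied by $s$, and the noise of a $G$-batch, have conditional mean zero and conditional second moment at most
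\begin{equation}\label{L3:noise}
\frac13\Big(\frac19+\frac{16}9+\frac49\Big)L^2R_t^2\le L^2R_t^2.
\end{equation}
Thus the last sum in \eqref{lem:learner:ineq} vanishes for the fast learners.

Let $I_{t,j}$ indicate that level $j$ is run at slow step $t$. Given the history when $y_t$ is chosen, $I_{t,j}$ has mean $2^{-j}$. Learner $j$ therefore runs $2^{-j}T\ge D$ tasks on average. With $\ell=\ln(3+2^Jn/\kappa_F^2)$, Lemma~\ref{lem:learner} shows that its clipped points $\bar x_{t,j,i}$ satisfy
\begin{equation}\label{L3:fast}
\E\sum_{t=1}^TI_{t,j}\,\frac1{2^jn}\sum_{i=1}^{2^jn}\frac{\|\bar x_{t,j,i}-H(y_t)\|^2}{R_t^2}\le\frac{2^{14}\kappa_F^2\ell}n\,4^{-j}T.
\end{equation}
Put $\epsilon_{t,j}=(g_{t,j}-\Gbar(y_t))/r_t$ if $I_{t,j}=1$, and $\epsilon_{t,j}=0$ otherwise. This error is the sum of two parts. The first comes from evaluating $G$ at $\bar x_{t,j,i}$ in place of $H(y_t)$, and is controlled by \eqref{L3:fast} and Lipschitz continuity. The second is a mean of $2^jn$ martingale differences, controlled by \eqref{L3:noise}. Since $LR_t/r_t=3L_G$,
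\begin{equation}\label{L3:level}
\sum_{t=1}^T\E\|\epsilon_{t,j}\|^2\le18L_G^2\,\frac{2^{14}\kappa_F^2\ell+1}n\,4^{-j}T\le\eta L_G^24^{-j}T,\qquad\eta=\frac{2^{19}\kappa_F^2\ell}n.
\end{equation}

\emph{Step 2: the slow responses.} The slow learner has $r/s_t=r_t$, so its normalized error is $\zeta_t=(\hat g_t-\Gbar(y_t))/r_t$. Summation by parts in \eqref{mlmc} gives
\[
\zeta_t=2^J\epsilon_{t,J}+\sum_{j=0}^{J-1}2^j(I_{t,j}-2I_{t,j+1})\epsilon_{t,j}.
\]
If $I_{t,j}=1$, then $I_{t,j}-2I_{t,j+1}$ is a fair sign drawn after $\epsilon_{t,j}$ is determined. The terms of the sum are therefore martingale differences. Using the Cauchy--Schwarz inequality for the mean and orthogonality for the second moment,
\[
\beta_t^2=\big\|\E_t[2^JI_{t,J}\epsilon_{t,J}]\big\|^2\le2^J\E_t\|\epsilon_{t,J}\|^2,\qquad
v_t\le2\sum_{j=0}^J4^j\E_t\|\epsilon_{t,j}\|^2.
\]
By \eqref{L3:level} and $2^J\ge\kappa_G^2$,
\[
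\sum_t\E[\beta_t^2]\le\eta\mu_G^2T,\qquad\sum_t\E[v_t]\le2(J+1)\eta L_G^2T.
\]

\emph{Step 3: the output.} Apply Lemma~\ref{lem:learner} to the slow learner, with the matrix $Q$ and $N=1$. By Jensen's inequality,
\begin{equation}\label{L3:y}
\frac{\E\|y^+-y^\star\|^2}{r^2}\le2^{13}\,\frac{D+\ln(3+T/\kappa_G^2)}{T/\kappa_G^2}+(202+2J)\eta.
\end{equation}
Since $\|y^+-y^\circ\|\le r$, the radius and noise bounds of Step 1 also hold for the final fast task. Lemma~\ref{lem:learner} gives
\begin{equation}\label{L3:x}
\frac{\E\|x^+-H(y^+)\|^2}{\vartheta^2r^2}\le9\cdot2^{13}\,\frac{D+\ln(3+Dn/\kappa_F^2)}{Dn/\kappa_F^2}.
\end{equation}
From \eqref{parameters}, $T/\kappa_G^2\in[2C_0D,4C_0D]$ and $n/\kappa_F^2\in[C_0J^2,2C_0J^2]$. Hence $\ell\le CJ\ln C_0$ and $\eta\le C\ln(C_0)/(C_0J)$. The right sides of \eqref{L3:y} and \eqref{L3:x} are thus at most $C\ln(C_0)/C_0$, with $C$ independent of $C_0$. Moreover,
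\[
V(x^+,y^+)\le\frac{2\|x^+-H(y^+)\|^2}{\vartheta^2}+3\|y^+-y^\star\|^2.
\]
We fix the absolute constant $C_0$ so large that $\E[V(x^+,y^+)]\le r^2/288$. By Markov's inequality, the output is farther than $r/6$ from $z^\star$ with probability at most $1/8$.

The expected number of batches is $2(J+1)Tn+Dn\le5JTn$. So the limit $40JTn$ is exceeded with probability at most $1/8$. This proves the claim for a trial.

\emph{Step 4: a stage.} Call a trial good if its output is within $r/6$ of $z^\star$. Each trial is good with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, more than $K/2$ trials are good with probability at least $1-e^{-K/8}$. On this event every good output passes the selection rule. Any output that passes is within $r/3$ of a good output, and hence within $r/2$ of $z^\star$.\qed

\medskip
For Remark~\ref{remark:varying}, apply Lemma~\ref{lem:learner} to each fast task separately, conditionally on its start. The expected average of $\|\bar x-H(y_t)\|^2/R_t^2$ over its $D2^jn$ steps is at most
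\[
\frac{2^{13}\kappa_F^2(D+\ell+\ln D)}{D2^jn}\le\frac{2^{14}\kappa_F^2\ell}{2^jn}.
\]
This recovers \eqref{L3:fast} for the longer averages. The rest of the argument is unchanged, and $h$ grows by a factor of at most $D$.

\subsection{Proof of Lemma \ref{lem:epoch}}
Put $\Delta=\wn{z-z^\star}$, $\rho^2=\sigma^2/(L_G^2m)$ and $\chi=4\kappa_F\|\widehat W-W(z)\|/\mu_G$. Assumption~\ref{assump:noise} and Lemma~\ref{lem:residual} give
\begin{equation}\label{L4:radius}
\E[\chi^2]\le\frac{16\kappa_F^2}{\mu_G^2}\,\frac{\sigma^2+L_G^2\Delta^2}{2^{14}\kappa^2m}\le2^{-10}(\rho^2+\Delta^2),\qquad
2\Delta-2\chi\le\varrho_0\le16\kappa\Delta+2\chi.
\end{equation}
A stage of radius $\varrho_i$ moves the point by at most $2\varrho_i$. Hence the stages from $i$ onward move it by at most $4\varrho_i$ in total, whatever their outcomes. Condition on the history up to the computation of $\varrho_0$.

If $\varrho_0<\Delta$, then $\Delta<2\chi$ by \eqref{L4:radius}, and $\wn{z'-z^\star}\le\Delta+4\varrho_0\le10\chi$.

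Now let $\varrho_0\ge\Delta$. We may assume $\varrho_0>0$, since otherwise $z'=z^\star$. Let $i_0$ be the first $i<S$ with $\varrho_i<\rho$, or $i_0=S$ if there is none, where $\varrho_S=2^{-S}\varrho_0$. Apply Lemma~\ref{lem:trial} successively to the first $i_0$ stages. With probability at least $1-Se^{-3S}\ge1-4^{-S}$, the point reached after them is within $\varrho_{i_0}$ of $z^\star$. In that case
\[
V(z')\le25\varrho_{i_0}^2\le25(\rho^2+4^{-S}\varrho_0^2).
\]
On the complementary event, $V(z')\le25\varrho_0^2$.

Combining the cases, and using $4^{-S}\le2^{-18}\kappa^{-2}$ and \eqref{L4:radius}, we obtain
\begin{align*}
\E[V(z')]&\le100\,\E[\chi^2]+25\rho^2+50\cdot4^{-S}\big(512\kappa^2\Delta^2+8\,\E[\chi^2]\big)\\
&\le101\,\E[\chi^2]+25\rho^2+\frac{100}{1024}\Delta^2\le\frac{\Delta^2}4+26\rho^2.
\end{align*}
This is \eqref{lem:epoch:ineq}.\qed

\subsection{Proof of Lemma \ref{lem:matrix}}
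Let $\theta=\pi/(3l)$, and consider the annulus with a narrow gap
\[
\Kcal=\{w\in\Cset:\ 1/2\le|w|\le1,\ |\arg w|\le\pi-\theta\}.
\]

\emph{Step 1: a polynomial inequality.} We show that every complex polynomial $f$ of degree at most $q$ satisfies
\begin{equation}\label{L5:poly}
|f(0)|\le2\max_\Kcal|f|.
\end{equation}
Normalize the maximum to $1$. By Bernstein's inequality, a polynomial of degree at most $q$ bounded by $1$ on $[-1,1]$ has modulus at most $(|t|+|t^2-1|^{1/2})^q$ at $t\in\Cset$. Since $[1/2,1]\subset\Kcal$, the substitution $t=4w-3$ gives $|f(w)|\le(7+\sqrt{50})^q\le e^{3q}$ for $|w|\le1$.

Apply the maximum principle to $g(w)=f(w)\exp(-6q(-w)^l)$ on the open set $\{|w|<1\}\setminus\Kcal$, which contains $0$. Note that $\Real(-w)^l\ge|w|^l/2$ when $|\arg(-w)|\le\theta$. The boundary of the set has three parts.
\begin{itemize}
\item On the inner arc of $\Kcal$, $|g|\le\exp(6q2^{-l})\le e^{2/3}<2$.
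\item On the two radial sides of $\Kcal$, $|g|\le|f|\le1$.
\item On the arc $|w|=1$, $|\arg(-w)|\le\theta$, we have $|g|\le e^{3q}e^{-3q}=1$.
\end{itemize}
As $g(0)=f(0)$, this proves \eqref{L5:poly}.

\emph{Step 2: finitely many nodes.} The vector $(1,0,\dots,0)\in\Cset^{q+1}$ lies in the convex hull of the compact set
\[
\{c(1,w,\dots,w^q):\ c\in\Cset,\ |c|\le2,\ w\in\Kcal\}.
\]
Otherwise a separating real-linear functional would give a polynomial with $\Real f(0)>2\max_\Kcal|f|$, contrary to \eqref{L5:poly}. By Carath\'eodory's theorem, there are $N\le2q+3$ nodes $w_j\in\Kcal$ and numbers $c_j\in\Cset$ such that
\begin{equation}\label{L5:nodes}
\sum_j|c_j|\le2,\qquad f(0)=\sum_jc_jf(w_j)\quad\text{whenever }\deg f\le q.
\end{equation}

\emph{Step 3: the matrices.} Identify $\Cset^N$ with $\R^{d_0}$, where $d_0=2N\le10q$. Let $A$ multiply the $j$-th complex coordinate by $w_j$, and let $P_0$ rotate it by the angle $\frac12\arg w_j$. Since
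\[
\cos\big(\tfrac12\arg w_j\big)\ge\sin\frac\pi{6l}\ge\frac1{2l}=2\nu\qquad\text{and}\qquad\tfrac12\le|w_j|\le1,
\]
property (a) holds.

Let $u^\star$ have the coordinates $u_j^\star=(|c_j|/\sum_i|c_i|)^{1/2}$. For a real polynomial $f$ of degree at most $q$ with $f(0)=1$, \eqref{L5:nodes} and the Cauchy--Schwarz inequality give
\[
1\le2\sum_j(u_j^\star)^2|f(w_j)|\le2\|f(A)u^\star\|.
\]
So $u^\star$ is at distance at least $1/2$ from the real span of $Au^\star,\dots,A^qu^\star$. These $q$ vectors are linearly independent: multiplying a nontrivial relation by a power of $A^{-1}$ would put $u^\star$ in their span. In particular $d_0>q$. Orthonormalize them in order and extend to an orthonormal basis. In this basis (b) holds, and (a) is unaffected.\qed

\subsection{Proof of Lemma \ref{lem:hard}}
\emph{Step 1: construction.} Let $U=[U_1,\dots,U_{d_0}]$ be uniformly distributed among the $d\times d_0$ matrices with orthonormal columns. Set
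\[
p^\star=Uu^\star,\qquad\tilde A=I+U(A-I)U^T,\qquad P=I+U(P_0-I)U^T.
\]
Then $P$ is orthogonal, and $\|P-I\|_\Fro^2=2d_0-2\tr P_0\le20q$. Property (a) of Lemma~\ref{lem:matrix} holds for $(\tilde A,P)$ on $\R^d$.

Let $\tau=\nu/(16\sqrt{d_0})$, and let $\clip$ be the projection onto $[-\tau,\tau]^{d_0}$. It is $1$-Lipschitz, and its values have norm at most $\nu/16$. Define
\begin{align*}
E(p)&=\min\{1,4\|p-p^\star\|\}\,U(A-I)\clip(U^Tp),&\Phi_0(p)&=\tilde A(p-p^\star)-E(p),\\
\varphi(p)&=\min\{1,(2-\nu\|p\|/4)_+\},&\Phi(p)&=p+\varphi(p)\big(\Phi_0(p)-p\big).
\end{align*}
Clearly $\Phi(p^\star)=0$.

\emph{Step 2: the deterministic properties.} The map $E$ is $3$-Lipschitz and satisfies $\|E(p)\|\le\min\{\nu/8,\frac\nu2\|p-p^\star\|\}$. Thus $p\mapsto\Phi_0(p)-p$ is $5$-Lipschitz. On the support $\{\|p\|\le8/\nu\}$ of $\varphi$, its norm is at most $2\|p\|+2\le18/\nu$. This proves the first inequality in \eqref{lem:hard:ineq}. It also shows that $\Phi$ has Lipschitz constant at most $1+5+\frac\nu4\cdot\frac{18}\nu\le11$.

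By property (a) and the bound on $E$,
\[
\langle P(p-p^\star),\Phi_0(p)\rangle\ge\frac\nu2\|p-p^\star\|^2.
\]
If $\varphi(p)<1$, then $\|p\|>4/\nu$ and $\|p-p^\star\|\ge2/\nu$, so that
\[
\langle P(p-p^\star),p\rangle\ge\nu\|p-p^\star\|^2-\|p-p^\star\|\ge\frac\nu2\|p-p^\star\|^2.
\]
Since $\Phi(p)=\varphi(p)\Phi_0(p)+(1-\varphi(p))p$, the second inequality in \eqref{lem:hard:ineq} follows.

\emph{Step 3: the query bound.} If $\|p-p^\star\|\ge1/4$, the definitions reduce to
\begin{equation}\label{L6:form}
\Phi(p)=p+\varphi(p)\,U\Big[(A-I)\big(U^Tp-\clip(U^Tp)\big)-Au^\star\Big].
\end{equation}
Fix the internal randomness of the algorithm, and assume without loss of generality that it makes exactly $q$ queries. Consider a modified run in which the $i$-th query $p_i$ is answered by \eqref{L6:form}, with $U^Tp_i-\clip(U^Tp_i)$ replaced by its projection onto $\Ecal_{i-1}$. Let $p_{q+1}$ be the output of this run. By Lemma~\ref{lem:matrix}(b), the $i$-th answer depends only on $p_i$ and $U_1,\dots,U_i$. Hence $p_i$ is a function of $U_1,\dots,U_{i-1}$.

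Given $U_1,\dots,U_{i-1}$, each $U_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Its inner product with a fixed vector of norm at most $1$ exceeds $t$ in absolute value with probability at most $2e^{-d't^2/2}$. Therefore
\[
\mathbb P\big(\|p_i\|\le8/\nu\text{ and }|\langle U_j,p_i\rangle|>\tau\big)\le2\exp\Big(-\frac{d\nu^4}{2^{16}d_0}\Big)\le\frac1{4d_0^2}.
\]
There are at most $d_0^2$ pairs with $i\le q+1$ and $i\le j\le d_0$. So with probability at least $3/4$ none of these events occurs. Assume this, and take any $i\le q+1$.

If $\|p_i\|>8/\nu$, then $\|p_i-p^\star\|\ge1/4$, and the true and modified answers both equal $p_i$. If $\|p_i\|\le8/\nu$, then $U^Tp_i-\clip(U^Tp_i)\in\Ecal_{i-1}\subset\Ecal_q$, and so
\[
\|p_i-p^\star\|\ge\|U^Tp_i-u^\star\|\ge\dist(u^\star,\Ecal_q)-\frac\nu{16}\ge\frac14.
\]
By \eqref{L6:form}, the two answers agree in this case too. The modified run thus coincides with the true run, and its output is at distance at least $1/4$ from $p^\star$. Averaging over the internal randomness completes the proof.\qed

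\end{document}
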